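# Mixing of Spatial ARMA Fields on Finite Windows: an Algebraic Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study ARMA random fields on $\mathbb Z^N$ without unit roots, driven by i.i.d. innovations with a finite nonsingular covariance matrix and an otherwise arbitrary law. Any two finite windows become independent in total variation as they move apart, for every such law, if and only if the reduced autoregressive polynomial has no nontrivial factor that is a polynomial in a single monomial. The convergence is then geometric. If such a factor is present, strong mixing fails for every discrete law. If it is absent, and the model is causal or has at most two distinct irreducible factors, the bound is uniform over all sets of sites of a given cardinality. This covers Whittle's nearest-neighbour model with coin-tossing innovations. Applications are given to the central limit theorem and to kernel density estimation in $L_1$.

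*AMS subject classifications.* Primary 60G60, 62M40; Secondary 62G07, 05A16.

*Key words and phrases.* Absolute regularity, amoeba, discrete innovations, $L_1$ theory, spatial autoregression.

## 1 Introduction

Autoregressions on a lattice have been used since Whittle (1954) to describe field trials, images and regional data; see Cressie (1991) and Guyon (1995) for background. Much of the nonparametric theory for such data is derived under mixing conditions. Our aim is to decide which of these models are mixing on finite windows when no regularity is imposed on the innovations.

Consider the $\mathbb R^d$-valued linear random field
$$X_j=\sum_{i\in\mathbb Z^N}a_i\varepsilon_{j-i},\qquad j\in\mathbb Z^N, \tag{1.1}$$
where the $\varepsilon_j$ are i.i.d. in $\mathbb R^{\tilde d}$ and the $a_i$ are $d\times\tilde d$ matrices. It is an *ARMA field* if its transfer function is rational:
$$\sum_i a_iz^i=Q(z)/P(z),\qquad z^i:=z_1^{i_1}\cdots z_N^{i_N}. \tag{1.2}$$

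For a finite set $S$ of sites, put $X_S=(X_j)_{j\in S}$. The absolute regularity coefficient $\beta(S,S')$ is the total variation distance between the law of $(X_S,X_{S'})$ and the product of its marginals. It dominates the strong mixing coefficient
$$\alpha(S,S'):=\sup\{|\Pr(A\cap A')-\Pr(A)\Pr(A')|:A\in\sigma(X_S),\ A'\in\sigma(X_{S'})\}\le 1/4 .$$
When densities exist, $2\beta$ is the $L_1$ distance between the joint density and the product of the marginal densities, on which the test of Chan and Tran (1992) is based. For random fields, bounds on these coefficients usually depend on the sizes of the sets as well as on their distance (Bolthausen 1982, Tran 1990, Bradley 2005).

The classical sufficient conditions for (1.1) to be mixing require an innovation density. See Gorodetskii (1977), Pham and Tran (1985) and Mokkadem (1988) for $N=1$, and Doukhan (1994, Section 2.3) for fields. For $N=1$ some regularity is indispensable: the process $X_t=X_{t-1}/2+\varepsilon_t$ with $\varepsilon_t=\pm1$ is not strongly mixing (Andrews 1984).

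This example has shaped the spatial theory too. Hallin, Lu and Tran (2004) give it as a reason for replacing the mixing assumptions of Carbon, Hallin and Tran (1996) by an $L_2$ approximation property, and they point out that mixing is in general impossible to check. Related frameworks are developed by Jenish and Prucha (2012), El Machkouri, Volný and Wu (2013) and Pan and Pan (2024). On the other hand, summation over several indices is known to regularize discrete noise. Jessen and Wintner (1935) gave an example, and Chulaevsky (2016) proved smoothness of the law for classes of nonnegative radial weights in dimension at least two. These are the closest earlier results that we know of, and they give no mixing criterion.

We show that, for ARMA fields without unit roots and with finite variance, mixing between two finite windows can be read off the factorization of $P$. The only obstruction is a factor that acts along a single lattice direction, as in Andrews' example. Without such a factor, $\beta$ decays geometrically for every nondegenerate innovation law. The criterion holds in every dimension, for vector-valued fields and for coefficients of any sign. Under an additional condition, satisfied by all causal models and all irreducible $P$, the bound depends on the sets only through their cardinalities and their distance. Some restriction on the cardinalities is necessary.

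The idea is as follows. Along a ray, the coefficients $a_i$ resemble a geometric sequence. Since Pisot (1938) and Erdős (1939), it has been understood that geometric sequences can stay close to the integers only for special ratios; see Salem (1963). If $P$ has no one-dimensional factor, the ratio varies with the direction of the ray, so almost no direction is special. The main work is to make this argument uniform over linear combinations of the field at distant sites.

Section 2 states the assumptions and the main results, and Section 3 gives examples and statistical consequences. Section 4 contains lemmas on the zeros of $P$ and on the coefficients of rational functions. The key inequality is established in Section 5, and the theorems are proved in Section 6.

## 2 Assumptions and main results

Polynomials are Laurent polynomials with real coefficients, and factorizations are taken in that ring, whose units are the nonzero monomials. We write $|\cdot|$ for Euclidean norms and $\iota=\sqrt{-1}$. The letters $c$ and $C$ denote positive constants, which may depend on the filter and on the innovation law.

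**Assumption 2.1** The $\varepsilon_j$ are i.i.d., with mean zero and a finite nonsingular covariance matrix.

**Assumption 2.2** In (1.2), $Q$ is a matrix of polynomials, and $P$ is a scalar polynomial with no zero on the torus $|z_1|=\dots=|z_N|=1$. No irreducible factor of $P$ divides all the entries of $Q$, and $P$ is not a monomial.

*These two assumptions are in force throughout.* The last clause only excludes finite moving averages. The $a_i$ decay geometrically and infinitely many are nonzero, so that
$$\gamma(n):=\sup_{|j|\ge n}\sum_i|a_i||a_{i+j}|\quad\text{satisfies}\quad 0<\gamma(n)\le Ce^{-cn}.$$

For a polynomial $F$, let $L(F)\subset\mathbb R^N$ be the linear span of the differences of its exponents. Its dimension is the *rank* of $F$. Up to a unit, a polynomial of rank one is a polynomial in a single monomial $z^v$.

**Assumption 2.3** No irreducible factor of $P$ has rank one.

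A law is called *discrete* if it is carried by a countable set.

**Theorem 2.1**

(i) *If Assumption 2.3 holds, then for all finite $\Lambda,\Lambda'\subset\mathbb Z^N$ there is a constant $C$ such that*
$$\beta(\Lambda,\Lambda'+j)\le C\,\gamma\big(\mathrm{dist}(\Lambda,\Lambda'+j)\big),\qquad j\in\mathbb Z^N .$$

(ii) *If Assumption 2.3 fails, there are a finite set $\Lambda$ and a site $v\ne0$ such that, for every discrete innovation law, $\alpha(\Lambda,\Lambda+nv)=1/4$ for all $n\ge1$.*

For uniformity in the shapes of the sets we use one more condition.

**Assumption 2.4** There is a vector $\nu\in\mathbb R^N$ such that every irreducible factor of $P$ has a complex zero $z$ with $(\log|z_1|,\dots,\log|z_N|)\in\{t\nu:t>0\}$.

By Lemma 4.2, this holds for every *causal* model, that is, when $P$ is an ordinary polynomial with no zero in the closed unit polydisc. Under Assumption 2.3 it also holds whenever $P$ has at most two distinct irreducible factors.

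**Theorem 2.2** *Under Assumptions 2.3 and 2.4, there is a nondecreasing function $\psi$ such that, for all finite sets $S$ and $S'$,*
$$\beta(S,S')\le\psi(\#S+\#S')\,\gamma\big(\mathrm{dist}(S,S')\big). \tag{2.1}$$

Our proof gives no explicit $\psi$, and we do not know whether Assumption 2.4 can be dropped. The next theorem shows that $\gamma$ cannot be improved in general, and that $\psi$ cannot be dispensed with.

**Theorem 2.3**

(i) *If $d=\tilde d=1$ and all $a_i\ge0$, then $\alpha(\{0\},\{j\})\ge c\sum_ia_ia_{i+j}$ for all $j$.*

(ii) *If the innovation law is discrete, there are sets $S_n$ with $\mathrm{dist}(0,S_n)\ge n$, $\#S_n\le Cn^{N-1}$ and $\alpha(\{0\},S_n)=1/4$.*

Part (ii) shows that, with discrete innovations, no bound of the form $\alpha(S,S')\le\min(\#S,\#S')\,\varphi(\mathrm{dist}(S,S'))$ with $\varphi\to0$ is possible.

The proofs also give the following by-product.

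**Proposition 2.4** *Let Assumption 2.3 hold and let $\Lambda$ be finite. Suppose that no nontrivial linear combination of the coordinates of $X_\Lambda$ is a linear function of finitely many innovations. Then $X_\Lambda$ has a $C^\infty$ density, all of whose derivatives are integrable.*

## 3 Spatial autoregressions and density estimation

Whittle's nearest-neighbour model has $d=\tilde d=1$, $Q=1$ and
$$P(z)=1-\sum_{k=1}^N(\phi_kz_k+\phi_{-k}z_k^{-1}). \tag{3.1}$$

**Corollary 3.1** *In model (3.1), suppose that $(\phi_k,\phi_{-k})\neq(0,0)$ for at least two values of $k$. Then (2.1) holds. If moreover the $\phi_{\pm k}$ are nonnegative with sum less than one, then for each $m\geq1$, as $n\to\infty$,*
$$\sup\{\beta(S,S'):\#S,\#S'\le m,\ \mathrm{dist}(S,S')\ge n\}\asymp\sup_{|j|\ge n}\mathrm{Cov}(X_0,X_j).$$

**Proof.** The rank of $P$ is at least two. By Theorems 2.2 and 2.3(i), it suffices to check that $P$ is irreducible. We may assume $\phi_1\neq0$. Write $P=g-\phi_1z_1-\phi_{-1}/z_1$, where $g$ is a nonconstant polynomial in the other variables, with constant term 1. Irreducibility is clear if $\phi_{-1}=0$. Otherwise a factorization would give $g=\phi_1u+\phi_{-1}/u$ for a unit $u$, which is impossible. □

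As a second example, take $Q=1$ and $P=1-\phi_1z_1-\phi_2z_2-\phi_3z_1z_2$ with $\phi_1\phi_2\ne0$. This polynomial is irreducible unless $\phi_3=-\phi_1\phi_2$. With discrete innovations, (2.1) therefore holds exactly when the model is not separable.

Mixing, unlike $L_2$ approximability, passes to arbitrary measurable functions of $X_j$ with no loss in the rate.

**Corollary 3.2** *Let Assumption 2.3 hold. There is a function $\varrho\geq0$ such that $\varrho(X_0)$ has moments of all orders and, for every Borel $g$ with $g(X_0)\in L_2$,*
$$\sum_j|\mathrm{Cov}(g(X_0),g(X_j))|\le \mathrm E[g^2(X_0)\varrho(X_0)]. \tag{3.2}$$
*If $g(X_0)$ is centred and belongs to $L_{2+\delta}$ for some $\delta>0$, then*
$$(\#\mathcal I)^{-1/2}\sum_{j\in\mathcal I}g(X_j)\ \Longrightarrow\ \mathcal N\Big(0,\sum_j\mathrm{Cov}(g(X_0),g(X_j))\Big)$$
*as all sides of the rectangle $\mathcal I$ tend to infinity.*

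**Proof.** We argue as in Viennet (1997). Let $\beta_j(x)$ be the total variation distance between the law of $X_j$ and its conditional law given $X_0=x$. Since $2|g(x)g(y)|\le g^2(x)+g^2(y)$, the $j$th covariance is at most $\mathrm E[g^2(X_0)(\beta_j+\beta_{-j})(X_0)]$ in absolute value. Take $\varrho=2\sum_j\beta_j$. For $p\geq1$ we have $\|\beta_j(X_0)\|_p\le\beta(\{0\},\{j\})^{1/p}$, which is summable by Theorem 2.1.

The central limit theorem holds for a function of an i.i.d. field whenever the $L_2$ effects of resampling a single innovation are summable (El Machkouri, Volný and Wu 2013). This covers bounded Lipschitz $g$. Such functions are dense in $L_{2+\delta}$, and (3.2) with Hölder's inequality controls the approximation error. □

The corollary fails for Andrews' process. There $\sum_{k\ge1}k^{-3/4}\varepsilon_{t-k}$ is a Borel function of $X_t$ with all moments finite, and it has long memory.

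Now let $d=1$. By Proposition 2.4, $X_0$ has a smooth density $f$. For a finite set $\mathcal I$ of any shape, put
$$f_{\mathcal I}(x)=\frac1{b\,\#\mathcal I}\sum_{j\in\mathcal I}K\Big(\frac{x-X_j}b\Big),\qquad J=\int|f_{\mathcal I}-f|,$$
where $K$ is integrable and $\int K=1$.

**Corollary 3.3** *Let $d=1$ and let Assumption 2.3 hold. Then $\mathrm EJ\to0$ whenever $b\to0$ and $b\,\#\mathcal I\to\infty$. If $K$ is bounded and compactly supported, with $\int x^lK(x)dx=0$ for $1\le l<s$, then*
$$\mathrm EJ\le C\{b^s+(b\,\#\mathcal I)^{-1/2}\},\qquad 0<b\le1 .$$

**Proof.** For such a kernel the integrated bias is $O(b^s)$, because $f^{(s)}\in L_1$. By (3.2),
$$\int(1+|x|)^{3/2}\,\mathrm{Var}f_{\mathcal I}(x)\,dx\le C(b\,\#\mathcal I)^{-1}\mathrm E[(1+|X_0|)^{3/2}\varrho(X_0)],$$
and the expectation is finite by Hölder's inequality. The Cauchy–Schwarz inequality gives the rate. A general kernel can be approximated in $L_1$ by bounded, compactly supported ones. □

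For these fields, the bounded density assumed by Hallin, Lu and Tran (2004) thus exists automatically, and the bandwidth conditions and error bounds are those of independent sampling.

## 4 Preliminaries and lemmas

Write $e^s=(e^{s_1},\dots,e^{s_N})$. The *amoeba* of a polynomial $F$ is $\{\mathrm{Re}\,s:F(e^s)=0\}$. The components of its complement are open and convex (Gelfand, Kapranov and Zelevinsky 1994, Chapter 6). If $F$ divides $P$, let $\Omega_F$ be the component containing $0$, and let
$$\kappa_F(\nu):=\inf\{t>0:\nu/t\in\Omega_F\}$$
be its *gauge*. The gauge of a product is the maximum of the gauges of the factors, and $\kappa_F\not\equiv0$ unless $F$ is a unit. Assumption 2.4 says that the gauges of all irreducible factors of $P$ are positive at a common point.

We identify a rational function $R$ having denominator $F$ with the array $(R_i)$ of its Laurent coefficients on the unit torus. Cauchy's formula gives
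$$|R_i|\le Ce^{-c|i|},\qquad |R_i|\le C_\theta e^{-\theta\cdot i}\quad(\theta\in\Omega_F). \tag{4.1}$$

**Lemma 4.1** *Let $F$ be irreducible, of rank $N\ge2$, with no zero on the unit torus. Every nonempty open subset of $\partial\Omega_F$ contains a nonempty connected open subset $\Gamma$ with the following properties.*

(a) *$\Gamma$ is an analytic hypersurface with definite second fundamental form, and $\exp\Gamma$ is semialgebraic.*

(b) *For $\theta\in\Gamma$, the zeros of $F$ whose coordinates have moduli $e^\theta$ are finitely many distinct points $\zeta_m(\theta)$, each an analytic and semialgebraic function of $e^\theta$.*

(c) *A real polynomial that vanishes at $\zeta_m(\theta)$, for some $m$ and all $\theta$ in a nonempty open subset of $\Gamma$, is divisible by $F$.*

**Proof.** The set $\exp\partial\Omega_F$ and the set of zeros of $F$ lying above it are semialgebraic. By analytic cylindrical decomposition (Bochnak, Coste and Roy 1998), we can choose an analytic piece $\Gamma$ above which these zeros form finitely many disjoint analytic cells, each isomorphic over $\Gamma$ to a product $\Gamma\times(0,1)^l$ with $l\geq 0$. Shrink $\Gamma$ so that its second fundamental form has constant rank, and let $H_\theta$ be the kernel of this form. The gauge $\kappa=\kappa_F$ is analytic near $\Gamma$.

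We first prove a claim, by a Levi form argument in the spirit of Harvey and Wells (1973).

*Claim. Let $s(t)$ be analytic near $0\in\mathbb R^q$, with $F(e^{s(t)})=0$ and $\mathrm{Re}\,s(t)\in\Gamma$. Put $H=H_{\mathrm{Re}\,s(0)}$. If $s'(0)w\notin H+\iota H$ for all real $w\ne0$, then the same holds for all complex $w\ne0$.*

Extend $s$ holomorphically. The function $\kappa(\mathrm{Re}\,s(t))-1$ is nonnegative and vanishes for real $t$. Its gradient at $0$ is zero, so the real and imaginary parts of $s'(0)w$ are tangent to $\Gamma$. Its Hessian form $\mathcal H$ is nonnegative and vanishes on real vectors, so $\mathcal H(x+\iota y)=\mathcal H(\iota y)$. By the chain rule,
$$\mathcal H(w)+\mathcal H(\iota w)=\kappa''(\mathrm{Re}\,s'(0)w)+\kappa''(\mathrm{Im}\,s'(0)w)=:\mathcal Q(w),$$
and $\mathcal Q(w)=0$ exactly when $s'(0)w\in H+\iota H$. These identities give $\mathcal Q(x+\iota y)=\mathcal Q(x)+\mathcal Q(y)$, which proves the claim.

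We also use the following fact. A real polynomial that vanishes on a complex $(N-1)$-dimensional manifold of zeros of $F$ is divisible by $F$. Indeed, it would otherwise be coprime to $F$, and their common zeros would have dimension at most $N-2$.

Suppose that $h=\dim H_\theta>0$. The fibres of the Gauss map are manifolds tangent to $H_\theta$. They are also open parts of convex sets, so they are flat: $\theta+v\in\Gamma$ for small $v\in H_\theta$. Let $F(e^s)=0$ with $\mathrm{Re}\,s=\theta$. For small $\delta>0$, the function $w\mapsto F(e^{s-\delta\theta+w})$ has no zero in a fixed neighbourhood of $0$ in $H_\theta+\iota H_\theta$. By Hurwitz's theorem, $F(e^{s+w})$ vanishes for all $w$ in this space.

Group the terms of $F$ into classes, two exponents being in the same class if their difference is orthogonal to $H_\theta$. After shrinking $\Gamma$, the classes do not depend on $\theta$. Let $F_0$ be the sum of the terms in one class. By linear independence of exponentials, $F_0$ also vanishes at all the points $e^{s+w}$.

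Take an analytic section $s(t)$ over an $(N-1-h)$-dimensional submanifold of $\Gamma$ transversal to $H_\theta$, and an analytic frame $v_1(t),\dots,v_h(t)$ of $H_{\mathrm{Re}\,s(t)}$. By the claim, the holomorphic extension of $(t,w)\mapsto s(t)+\sum w_lv_l(t)$ is an immersion at $0$. Both $F\circ\exp$ and $F_0\circ\exp$ vanish on its image, so $F$ divides $F_0$. But $F_0$ has rank less than $N$, and Newton polytopes add under multiplication. This contradiction proves (a).

Now $H_\theta=0$. By the claim, the complexification of each cell is an immersion into the zero set of $F$. Hence each cell has dimension $N-1$, which gives (b). Part (c) follows from the divisibility fact above. □

If a factor $F$ has rank $r$, we can choose a basis of $\mathbb Z^N$ in which $L(F)=\mathbb R^r\times\{0\}$. We call such coordinates *adapted*, and write $i=(i',i'')$, $z=(z',z'')$, and so on. We normalize $F$ by a unit so that it depends only on $z'$. If $r\geq2$, Lemma 4.1 applies in these $r$ variables.

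**Lemma 4.2** *Under Assumption 2.3, the gauges of any two irreducible factors of $P$ are positive at a common point. Every causal model satisfies Assumption 2.4.*

**Proof.** The convex cone $\{\kappa_F=0\}$ lies in a half-space. If $\kappa_F\kappa_G\equiv0$, then $\kappa_G$ vanishes on the opposite half-space. Thus $\Omega_G$ is a half-space, contrary to Lemma 4.1(a).

In a causal model, each $\kappa_F$ vanishes on the negative orthant. Being sublinear and not identically zero, it must be positive at $(1,\dots,1)$. □

Until the end of the proof of Lemma 4.3, let Assumption 2.3 hold. Call a nonempty connected open set $U\subset\mathbb R^N$ *regular* if it has two properties:

- any two functions among $0$ and the gauges of the irreducible factors of $P$ are either identical or nowhere equal on $U$;
- for each irreducible factor $F$ with $\kappa_F>0$ on $U$, the points $\nu'/\kappa_F(\nu)$, $\nu\in U$, lie in a set $\Gamma$ as in Lemma 4.1.

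Every nonempty open set contains a regular set. Fix a regular $U$ and a gauge $\kappa=\kappa_F$ that is positive on it, with $F$ irreducible. For $\nu\in U$ put $\theta=\nu/\kappa(\nu)$ and $\xi=\nabla\kappa(\nu)\in L(F)$. Then $\xi$ is normal to $\Gamma$, and
$$\theta\cdot\xi=1,\qquad\theta\cdot d\xi=0 . \tag{4.2}$$
By Lemma 4.1(a), $\xi$ traces a hypersurface of $L(F)$ whose normal $\theta'$ has nonconstant direction. Consequently,
$$\text{the values of }\nabla\kappa\text{ on any nonempty open subset of }U\text{ affinely span }L(F). \tag{4.3}$$

Call an irreducible factor a *$\kappa$-factor* if its gauge equals $\kappa$ on $U$. By (4.3), all $\kappa$-factors have the same space $L(F)$, of dimension $r\geq 2$. In adapted coordinates, list all their zeros above $\theta'$ as $\zeta_m=\zeta_m(\nu)\in\mathbb C^r$. Let $G_m$ be the factor to which $\zeta_m$ belongs, and put $\dot G_m=z_1\partial G_m/\partial z_1$. The polynomial $\dot G_m$ is not a multiple of $G_m$, since otherwise all exponents of $G_m$ would have the same first coordinate. By Lemma 4.1(c) and (4.3), we can shrink $U$ so that on $U$
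$$\xi_1\ne0,\qquad \dot G_m(\zeta_m)\ne0,\qquad\text{no $\kappa$-factor other than $G_m$ vanishes at }\zeta_m. \tag{4.4}$$

The next lemma is a version of the smooth point asymptotics of Pemantle and Wilson (2002).

**Lemma 4.3** *Assume (4.4). Let $R$ be a rational function whose reduced denominator divides $P$ and has gauge $\kappa$ on $U$. Let $\mu$ be the largest multiplicity of a $\kappa$-factor in that denominator, and put $\eta=\mu-1-(r-1)/2$. Fix $\nu\in U$ and let $t\to\infty$.*

(a) *If $i=t\xi+o(t)$, then $R_i=O(t^\eta e^{-\theta\cdot i})$.*

(b) *If $i=t\xi+O(1)$, then*
$$R_i=t^\eta\Big\{\sum_mc_mA_m(i'')\,\zeta_m^{-i'}+o(e^{-t})\Big\}.$$
*Here $c_m=c_m(\nu)\neq0$ does not depend on $R$, and the $A_m(i'')$ are the Laurent coefficients, on the torus with moduli $e^{\theta''}$, of*
$$\mathcal A_m[R](z''):=\frac{(-\xi_1)^{\mu-1}}{(\mu-1)!}\cdot\frac{G_m^\mu R}{\dot G_m^\mu}(\zeta_m,z'').$$

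**Proof.** Reflecting the first coordinate only changes the sign of $c_m$, so assume $\xi_1>0$. Write $s'=(s_1,\hat s)$ and $\zeta_m=e^{\theta'+\iota\omega_m}$. Near $\theta'$, the set $\{\kappa<1\}$ has the form $\{\theta_1<g(\hat\theta)\}$, with $g''$ negative definite and $\nabla g=-\hat\xi/\xi_1$. Near $\theta'+\iota\omega_m$, the zero set of $G_m(e^{s'})$ is a holomorphic graph $s_1=\sigma_m(\hat s)$.

The function $\mathrm{Re}\,\sigma_m(\hat s)-g(\mathrm{Re}\,\hat s)$ is nonnegative. By Lemma 4.1(b), it vanishes on a real $(r-1)$-dimensional graph over the real subspace. Hence $\sigma_m'=-\hat\xi/\xi_1$ at the base point. The Hessian $\mathcal H$ of this function satisfies $\mathcal H(w)+\mathcal H(\iota w)>0$ for $w\ne0$. Its kernel therefore has dimension at most $r-1$, and must be the tangent space of that graph. It follows that
$$\mathcal H(\iota y)=-\mathrm{Re}\,\sigma_m''(y,y)>0\qquad\text{for real }y\neq0.$$
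So $\mathrm{Re}\,\sigma_m(\hat\theta+\iota\hat\omega)\ge\theta_1+c|\hat\omega-\hat\omega_m|^2$ for $\hat\omega$ in a small ball $O_m$ around $\hat\omega_m$.

Start from $R_i=(2\pi)^{-N}\int R(e^s)e^{-i\cdot s}d\omega$, where $\omega=\mathrm{Im}\,s$ and $\mathrm{Re}\,s=\theta-(\delta,0,\dots,0)$. Factors of the denominator that are not $\kappa$-factors have no zero with $\mathrm{Re}\,s$ near $\theta$. Choose $\delta$ small, and then the balls $O_m$ small. For $\hat\omega\in\bigcup O_m$, move $\mathrm{Re}\,s_1$ to $\theta_1+\delta$. Only the poles $\sigma_m$ are crossed, and they stay away from the new contour. For all other $\hat\omega$, move $\mathrm{Re}\,s_1$ to $\theta_1+\delta'$, with $\delta'>0$ so small that no pole is met. This gives
$$R_i=-(2\pi)^{1-N}\sum_m\int_{O_m}\!\int\operatorname*{Res}_{s_1=\sigma_m(\hat s)}\big[R(e^s)e^{-i\cdot s}\big]\,d\omega''d\hat\omega+O(e^{-\theta\cdot i-ci_1}).$$

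Each residue is $e^{-i\cdot s}$ times a polynomial in $i_1$ of degree at most $\mu-1$, with bounded continuous coefficients. Its term of degree $\mu-1$ is $(-i_1)^{\mu-1}G_m^\mu R/\{(\mu-1)!\,\dot G_m^\mu\}$. Taking absolute values gives (a). For (b), substitute $\hat\omega=\hat\omega_m+y/\sqrt t$ and apply dominated convergence. The constant is
$$c_m=-(2\pi)^{1-r}\int_{\mathbb R^{r-1}}\exp\{\xi_1\sigma_m''(y,y)/2\}\,dy\neq0 .\qquad\square$$

The arithmetic input is essentially a theorem of Pisot (1938).

**Lemma 4.4** *Let $x_n=\sum_\lambda C_\lambda\lambda^n$ be a real sequence, where the sum is finite, the $\lambda$ are distinct, $|\lambda|>1$ and $C_\lambda\ne0$. If $\sum_{n\ge0}(1-\cos x_n)<\infty$, then every $\lambda$ is algebraic.*

**Proof.** Let $k_n$ be an integer nearest to $x_n/2\pi$. Then $2\pi\sum k_nz^n$ differs from $\sum C_\lambda/(1-\lambda z)$ by a function in the Hardy space $H^2$. It is therefore a quotient of two bounded holomorphic functions in the unit disc. Such a quotient is rational if its Taylor coefficients are integers (Cantor 1963). So $\sum k_nz^n\in\mathbb Q(z)$, and its poles $1/\lambda$ are algebraic. □

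We end with the tool for the negative results. Let $(\varepsilon_i^*)$ be an independent copy of $(\varepsilon_i)$. By Assumption 2.1 and compactness of the sphere, there is $\delta_0>0$ such that
$$\Pr\big(|v\cdot(\varepsilon_0-\varepsilon_0^*)|\ge\delta_0|v|\big)\ge2\delta_0\qquad\text{for all }v. \tag{4.5}$$

**Lemma 4.5** *Let the innovation law be discrete, and let $V=\sum_iv_i\cdot\varepsilon_i$ be a convergent series with infinitely many $v_i\ne0$. If $V-V'$ has a discrete law, the strong mixing coefficient between $\sigma(V)$ and $\sigma(V')$ is $1/4$.*

**Proof.** A convergent sum of independent discrete variables is atomless if the product of their largest atoms is zero (Lévy 1931). By (4.5), this applies to $V$. By Wiener's theorem, the set $\{t:|\mathrm Ee^{\iota mtV}|\ge\delta\}$ then has density zero for every $m\ge1$ and $\delta>0$. By almost periodicity, the set $\{t:|\mathrm Ee^{\iota t(V-V')}-1|<\delta\}$ has positive lower density.

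Hence there is a sequence of values of $t$ along which $e^{\iota tV}$ becomes uniform on the circle, while $e^{\iota t(V-V')}\to1$ in probability. The events $\{\cos tV>0\}$ and $\{\cos tV'>0\}$ give the result. □

## 5 A trigonometric inequality and uniform smoothing

For a real array $u$, define
$$\mathcal E(u):=\sum_{i\in\mathbb Z^N}(1-\cos u_i).$$
Let $\mathcal P$ be a finite-dimensional Euclidean space of polynomials. For $F\in\mathcal P$, let $\|F\|_P$ be the distance from $F$ to the multiples of $P$ in $\mathcal P$.

**Proposition 5.1** *Let Assumption 2.3 hold, and suppose that $k\le2$ or that Assumption 2.4 holds. For every $M>0$ there are $D$ and $C$ such that*
$$\mathcal E\Big(\sum_{l=1}^kz^{x_l}F_l/P\Big)\ge M\log\max_l\|F_l\|_P-C$$
*for all $F_1,\dots,F_k\in\mathcal P$ and all sites $x_1,\dots,x_k$ at mutual distances at least $D$.*

**Proof.** Adding to $F_l$ a multiple of $P$ in $\mathcal P$ alters a bounded number of entries of the array. We may therefore assume that $\mathcal P$ contains no nonzero multiple of $P$.

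Suppose that the assertion is false. Then there is a sequence of arrays $u$ along which the mutual distances and $\max\|F_l\|_P$ tend to infinity, while $\mathcal E(u)\le M\log\max\|F_l\|_P$. We omit the sequence index and pass to subsequences freely.

*Step 1: reduction to fixed rational functions.* Along a subsequence, any sequence in $\mathcal P$ is a combination of fixed orthonormal vectors with positive coefficients, each negligible compared with the preceding one. To see this, take a limit of the normalized sequence, subtract the projection on that limit, and repeat. Thus
$$u=\sum_be^{T_b}z^{x_b}R_b .$$
Here $b$ runs over a finite set of *terms*, and each $x_b$ is one of the $k$ sites. Each $R_b$ is a fixed real rational function, not a polynomial, whose denominator divides $P$. For $b\neq b'$,
$$\text{either }|x_b-x_{b'}|\to\infty,\quad\text{or }x_b=x_{b'}\text{ and }|T_b-T_{b'}|\to\infty. \tag{5.1}$$

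With $T=\max T_b$, we have $T\to\infty$ and $\mathcal E(u)=O(T)$. Translate so that $x_b=0$ for a term with $T_b=T$. We may assume that $T_b/T\to\tau_b\in[-\infty,1]$, and that either $x_b/T\to y_b\in\mathbb R^N$ or $|x_b|/T\to\infty$. Call $b$ *active* if $\tau_b>0$ and $y_b$ exists. At least one term is active. Let $\kappa_b$ be the gauge of the reduced denominator of $R_b$.

*Step 2: the terms that reach farthest.* By Assumption 2.4, or by Lemma 4.2 if $k\le2$, there is a regular set $U$ such that every site carrying an active term carries an active term with $\kappa_b>0$ on $U$. For active $b$, put
$$\Phi_b(\nu)=\nu\cdot y_b+\tau_b\kappa_b(\nu).$$
Shrink $U$ so that the set $\mathcal M$ of active terms maximizing $\Phi_b(\nu)$ does not depend on $\nu\in U$. By the choice of $U$, we have $\kappa_b>0$ for $b\in\mathcal M$. The functions $\Phi_b$, $b\in\mathcal M$, have a common gradient
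$$w(\nu)=y_b+\tau_b\nabla\kappa_b(\nu).$$
By (4.3), these terms have the same space $L(F)$. Use coordinates adapted to it. Shrink $U$ so that $\nu_1\ne0$, so that $w(\nu)$ differs from all the $y_b$, and so that (4.4) holds for every $\kappa_b$ with $b\in\mathcal M$. Let $\mu_b$ and $\eta_b$ be the exponents in Lemma 4.3.

At sites $i=Tw(\nu)+o(T)$, every term outside $\mathcal M$ tends to zero. For inactive terms this follows from the first bound in (4.1). For an active $b\notin\mathcal M$, Euler's relation $\nu\cdot w(\nu)=\max\Phi_{b'}(\nu)$ allows us to choose $s>0$ with
$$\kappa_b(\nu)<1/s<\nu\cdot(w(\nu)-y_b)/\tau_b,$$
and we apply the second bound in (4.1) with $\theta=s\nu$.

*Step 3: local limits.* For $b\in\mathcal M$, put
$$t_b=T_b+\eta_b\log T,\qquad\Psi_b(\nu)=\nu\cdot x_b+t_b\kappa_b(\nu).$$
The $\Psi_b$ lie in a fixed finite-dimensional space of analytic functions on $U$. Along a subsequence, each difference $\Psi_b-\Psi_{b'}$ either converges in this space, or tends to infinity in norm and converges after normalization. In the second case, shrink $U$ so that the normalized limit has no zero.

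There is then a term $*\in\mathcal M$ such that, for each $b\in\mathcal M$, the difference $\Psi_b-\Psi_*$ either converges or tends to $-\infty$ throughout $U$. Call $b$ *leading* in the first case. Define the site
$$i(\nu)=x_*+\lfloor t_*\nabla\kappa_*(\nu)\rfloor,$$
with integer parts taken coordinatewise. Note that $\nu\cdot i(\nu)=\Psi_*(\nu)+O(1)$.

Fix $\nu\in U$ and $j\in\mathbb Z^N$. By Lemma 4.3(a), a term $b\in\mathcal M$ contributes
$$O\big(\exp\{(\Psi_b(\nu)-\Psi_*(\nu))/\kappa_b(\nu)\}\big)$$
to $u_{i(\nu)+j}$. So only leading terms matter. For these, $\nabla\Psi_b-\nabla\Psi_*$ converges. Thus $i(\nu)-x_b=t_b\nabla\kappa_b(\nu)+O(1)$, and Lemma 4.3(b) applies. Hence every subsequence has a further subsequence along which, for all $j$,
$$u_{i(\nu)+j}\to V(j)=\sum_\zeta V_\zeta(j'')\,\zeta^{-j'}. \tag{5.2}$$
Here $\zeta$ runs over the zeros $\zeta_m(\nu)$ attached to the distinct gauges of the leading terms. These points are distinct, by (4.4) and because their first coordinates have moduli $\exp\{\nu_1/\kappa_b(\nu)\}$.

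*Step 4: the limits are not zero.* Let $\mathcal G$ be the set of leading terms with $\kappa_b=\kappa_*$ on $U$. The function $\kappa_*$ is not linear on $U$, so for $b\in\mathcal G$ both $x_b-x_*$ and $t_b-t_*$ converge. By (5.1), we have $x_b=x_*$, and the multiplicities $\mu_b$, $b\in\mathcal G$, are pairwise distinct. Moreover,
$$e^{T_b-t_*}t_*^{\eta_b}\to C_b>0,$$
where $C_b$ does not depend on $\nu$.

Let $\theta$, $\xi$ and $\zeta_m$ refer to $\kappa_*$. Choose $m$ such that $G_m$ has multiplicity $\mu_*$ in the denominator of $R_*$. Apply Lemma 4.3(b) with $t=t_*$ to all terms of $\mathcal G$. Up to a nonzero factor, the $V_{\zeta_m}(j'')$ are the Laurent coefficients of the rational function
$$\sum_{b\in\mathcal G}C_b\,\mathcal A_m[R_b](z''). \tag{5.3}$$

We show that $U$ can be shrunk so that (5.3) is never the zero function. If $r<N$, fix a generic real $z''$. Then, as polynomials in $z'$, the reduced numerator of $G_m^{\mu_*}R_*$ and the reduced denominators of all $G_m^{\mu_b}R_b$, $b\in\mathcal G$, are not divisible by $G_m$. By Lemma 4.1(c), we can shrink $U$ so that none of them vanishes at $\zeta_m$. Since the $\mu_b$ are distinct, the value of (5.3) is then a nonzero polynomial evaluated at $\xi_1$, with coefficients that are semialgebraic functions of $e^{\theta'}$.

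Suppose that this value vanished throughout $U$. Then $\xi_1$ would be a semialgebraic function of $e^{\theta'}$ on an open part of $\exp\Gamma$. The direction of $\xi$ is semialgebraic too, since it is obtained by multiplying the normal to $\exp\Gamma$ coordinatewise by $e^{\theta'}$. So $\xi$ would be semialgebraic. The same would hold for $\theta'$, which is determined by the linear equations (4.2). An arc of the graph of the logarithm would then be semialgebraic, which is false.

After a further shrinking of $U$, every limit $V$ in (5.2) is therefore nonzero.

*Step 5: averaging over directions.* Let $p$ be the number of points $\zeta$ in (5.2). The part of $\mathcal E(u)$ coming from the slab $\{i:0\le i_2-i_2(\nu)<p\}$ will be denoted by $\mathcal E_\nu$.

A nonzero sum of at most $p$ geometric sequences cannot vanish at $p$ consecutive integers. So $V$ is nonzero at some $j$ with $0\le j_2<p$. On the line through $j$ parallel to the first axis, suitably oriented, $V$ is a nonzero real sum of geometric sequences. Their ratios have moduli $\exp\{|\nu_1|/\kappa_b(\nu)\}>1$.

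These moduli are nonconstant analytic functions of $\nu$, so they are all transcendental for almost every $\nu$. For such $\nu$, Lemma 4.4 shows that $\sum(1-\cos V)$ diverges on the line. This holds for every subsequential limit $V$. Hence $\mathcal E_\nu\to\infty$ for almost every $\nu\in U$.

By (4.3), the second coordinate of $\nabla\kappa_*$ is not constant. Take a ball $U_0\subset U$ on which one of its partial derivatives is bounded away from zero. Since $t_*/T\to\tau_*>0$, a given site lies in the slab for a set of $\nu\in U_0$ of measure at most $C/T$. Therefore
$$\int_{U_0}\mathcal E_\nu\,d\nu\le C\,\mathcal E(u)/T=O(1),$$
which contradicts Fatou's lemma. □

We now turn this inequality into bounds on densities. Let $\Lambda$ be finite and nonempty. Each linear combination of the coordinates of $X_\Lambda$ has the form $\sum_iu(i)\varepsilon_i$, where the array $u$ of row vectors ranges over a finite-dimensional space. Let $W_\Lambda$ be the union of the supports of the finitely supported arrays in this space. Choose a basis of a complement of the finitely supported arrays, and use it as the rows of matrices $B_\Lambda(i)$.

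Then $W_\Lambda$ is finite, and $X_{x+\Lambda}$ is a function of $(\varepsilon_i)_{i\in x+W_\Lambda}$ and $\sum_iB_\Lambda(i-x)\varepsilon_i$. Also
$$|B_\Lambda(i)|+\mathbf 1\{i\in W_\Lambda\}\le C\sum_{j\in\Lambda}|a_{j-i}|. \tag{5.4}$$

**Lemma 5.2** *Assume the hypotheses of Proposition 5.1. Fix finite nonempty sets $\Lambda_1,\dots,\Lambda_k$ and integers $s,n_0\geq0$. There are $D$ and $C$ with the following property.*

*Let $x_1,\dots,x_k$ be at mutual distances at least $D$, and let $W$ be a set of at most $n_0$ sites. Let $(\varepsilon_i^1,\varepsilon_i^2)$ be i.i.d. pairs whose two components both have the innovation law, and let $o(l)\in\{1,2\}$. Then*
$$Z=\Big(\sum_{i\notin W}B_{\Lambda_l}(i-x_l)\,\varepsilon_i^{o(l)}\Big)_{1\le l\le k}$$
*has a density whose weak derivatives up to order $s$ have $L_1$ norm at most $C$.*

**Proof.** Choose a ball $\mathcal B$ that contains a pair with probability $p_0\ge1-\delta_0/2$, whatever the joint law of the pair. Condition on the set of sites whose pair lies in $\mathcal B$, and on the values of all other pairs. The conditional law of $Z$ is then carried by a ball of fixed radius. Let $\phi(\lambda)$, $\lambda=(\lambda_1,\dots,\lambda_k)\in\mathbb R^q$, be its characteristic function.

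Let $(\Delta^1,\Delta^2)$ be the difference of two independent pairs, and let $A$ be the event that both pairs lie in $\mathcal B$. Put $u_i=\sum_l\lambda_l^{\top}B_{\Lambda_l}(i-x_l)\Delta^{o(l)}$. By independence,
$$\mathrm E|\phi(\lambda)|^2=\prod_{i\notin W}\big(1-p_0\,\mathrm E[1-\cos u_i\mid A]\big)\le\exp\big(2n_0-\mathrm E[\mathcal E(u)\mathbf 1_A]\big).$$

The array $u$ equals $\sum_lz^{x_l}F_l/\check P$, where $\check P(z)=P(z_1^{-1},\dots,z_N^{-1})$ and the $F_l$ lie in a fixed finite-dimensional space. Proposition 5.1 applies to $\check P$.

A nonzero combination of the rows of $B_{\Lambda_l}$ is not finitely supported. So the linear map from $\Delta^{o(l)}$ to the class of $F_l$ modulo $\check P$ has norm at least $c|\lambda_l|$. Apply (4.5) for an index $l$ maximizing $|\lambda_l|$, and recall that $\Pr(A)\geq1-\delta_0$. We obtain $\max_l\|F_l\|_{\check P}\ge c|\lambda|$ on a subset of $A$ of probability at least $\delta_0$. Proposition 5.1 now gives
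$$\mathrm E|\phi(\lambda)|^2\le C|\lambda|^{-\delta_0M},\qquad|\lambda|\ge1 .$$

Take $\delta_0M>2s+q$. By Plancherel's theorem, the conditional law almost surely has a density, and its derivatives up to order $s$ have bounded expected squared $L_2$ norms. They are supported in a ball of fixed radius, so their expected $L_1$ norms are bounded too. Averaging over the conditioning completes the proof. □

## 6 Proofs of the main results

**Proof of Proposition 2.4.** Under the hypothesis we can take $X_\Lambda=\sum_iB_\Lambda(i)\varepsilon_i$. Apply Lemma 5.2 with $k=1$ and every $s$, and use Sobolev's embedding theorem. □

**Lemma 6.1** *Assume the hypotheses of Proposition 5.1, and fix finite nonempty sets $\Lambda_1,\dots,\Lambda_k$. There are $D$ and $C$ with the following property. If $x_1,\dots,x_k$ are at mutual distances at least $D$, if $S$ is the union of some of the sets $x_l+\Lambda_l$, and if $S'$ is the union of the others, then $\beta(S,S')\le C\gamma(\mathrm{dist}(S,S'))$.*

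**Proof.** By the construction preceding (5.4), $X_S$ is a function of $\varepsilon_W$ and $Y=\sum B_i\varepsilon_i$. Here $W$ is the union of the relevant sets $x_l+W_{\Lambda_l}$, and $B_i$ stacks the relevant matrices $B_{\Lambda_l}(i-x_l)$. Define $W'$, $B_i'$ and $Y'$ in the same way for $S'$. Take $D$ so large that $W\cap W'=\emptyset$ and that Lemma 5.2 applies with $s=2$ and $n_0=1+\sum\#W_{\Lambda_l}$.

For $0\le t\le1$, let $\tilde\varepsilon_i$ equal $\varepsilon_i$ with probability $t$ and $\varepsilon_i^*$ otherwise, independently at each site. Put
$$Z_t=\sum_{i\notin W\cup W'}(B_i\varepsilon_i,\ B_i'\tilde\varepsilon_i).$$

In $Y$, replace $\varepsilon_i$ by $\varepsilon_i^*$ for $i\in W'$. In $Y'$, make this replacement for $i\notin W'$. This makes $(\varepsilon_W,Y)$ and $(\varepsilon_{W'},Y')$ independent and preserves their laws. Given $\varepsilon_i$ and $\varepsilon_i^*$ for $i\in W\cup W'$, the original pair $(Y,Y')$ is a translate of $Z_1$, and the modified pair is a translate of $Z_0$. By Lemma 5.2, the gradient of the density of $Z_0$ has bounded $L_1$ norm. Comparing the two translations gives
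$$\beta(S,S')\le d_{TV}(Z_0,Z_1)+C\sum_{i\in W'}|B_i|+C\sum_{i\in W}|B_i'| . \tag{6.1}$$

We bound the first term by a Lindeberg-type interpolation. Let $g$ be smooth and compactly supported, with $|g|\le1$. Put $g_{t,i}(y,y')=\mathrm Eg\big((y,y')+Z_{t,i}\big)$, where $Z_{t,i}$ is $Z_t$ without its $i$th summand. Then
$$\mathrm Eg(Z_1)-\mathrm Eg(Z_0)=\int_0^1\sum_{i\notin W\cup W'}\mathrm E\big[g_{t,i}(B_i\varepsilon_i,B_i'\varepsilon_i)-g_{t,i}(B_i\varepsilon_i,B_i'\varepsilon_i^*)\big]\,dt. \tag{6.2}$$
Subtracting $g_{t,i}(y,0)+g_{t,i}(0,y')-g_{t,i}(0,0)$ from $g_{t,i}$ does not change the $i$th expectation. That expectation is therefore at most $C\|g_{t,i}''\|_\infty|B_i||B_i'|$ in absolute value. Identity (6.2) follows by differentiation in $t$ when the sums are finite. This bound, with $\|g_{t,i}''\|_\infty\le\|g''\|_\infty$, justifies the passage to infinite sums.

Lemma 5.2, applied to $Z_{t,i}$, gives $\|g_{t,i}''\|_\infty\le C$ uniformly in $g$, $t$ and $i$. Hence $d_{TV}(Z_0,Z_1)\le C\sum_i|B_i||B_i'|$. By (5.4) and (6.1),
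$$\beta(S,S')\le C\sum_{j\in S}\sum_{j'\in S'}\sum_i|a_{j-i}||a_{j'-i}|\le C\gamma(\mathrm{dist}(S,S')).\qquad\square$$

**Proof of Theorem 2.1.** (i) Lemma 6.1 with $k=2$ covers all but finitely many $j$. The remaining ones are absorbed into the constant, since $\gamma>0$.

(ii) Write $P=G\tilde P$, where $G=\sum_{s=0}^hg_sz^{sv}$ is irreducible, $h\ge1$ and $g_0g_h\neq0$. Some row of $Q$ is not divisible by $G$. Let $V_j$ be the corresponding coordinate of $\sum_l\tilde P_lX_{j-l}$. Its transfer function is that row divided by $G$, so $V_j$ involves infinitely many innovations.

On the other hand, $\sum_sg_sV_{j-sv}$ involves only finitely many innovations. By induction, $V_{nv}$ differs by a discrete variable from a linear combination of $V_0,V_{-v},\dots,V_{-(h-1)v}$. Take $\Lambda=\{-sv-l:0\le s<h,\ \tilde P_l\ne0\}$ and apply Lemma 4.5. □

**Proof of Theorem 2.2.** Fix $k\ge\#S+\#S'$. A ball of radius $\rho$ centred at the origin contains only finitely many sets of sites. Let $D(\rho)$ be a value of $D$ for which Lemma 6.1 holds for every family of at most $k$ of these sets.

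Start with the points of $S\cup S'$ as singleton clusters, and put $\rho_0=0$. At stage $m$, every cluster lies within distance $\rho_m$ of its centre. If two centres are closer than $D(\rho_m)$, merge their clusters, keep one of the two centres, and put $\rho_{m+1}=\rho_m+D(\rho_m)$. The procedure stops at a stage $m<k$, with centres at mutual distances at least $D(\rho_m)$.

The sequence $(\rho_m)$ does not depend on the configuration. If $\mathrm{dist}(S,S')>2\rho_k$, each cluster lies in $S$ or in $S'$, and Lemma 6.1 gives (2.1) with a constant depending on the sets only through $k$. Otherwise, use $\beta\le1$ and $\gamma(2\rho_k)>0$. □

**Proof of Theorem 2.3.** (i) Enumerate the sites, and expand $\arctan X_0$ and $\arctan X_j$ into martingale differences. Fix a site $i$. For $l\in\{0,j\}$, let $\Sigma_l$ and $\Sigma_l'$ be the contributions to $X_l$ of the sites before and after $i$, and put $h_l(x)=\mathrm E\arctan(x+\Sigma_l')$. The site $i$ contributes
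$$\tfrac12\,\mathrm E[\Delta_0\Delta_j],\qquad \Delta_l:=h_l(\Sigma_l+a_{l-i}\varepsilon_i)-h_l(\Sigma_l+a_{l-i}\varepsilon_i^*),$$
to the covariance. By Jensen's inequality, $h_l'(x)\ge(1+x^2+\mathrm{Var}X_0)^{-1}$. In particular $\Delta_0\Delta_j\geq0$.

Restrict the expectation to the event that $\Sigma_0$, $\Sigma_j$, $\varepsilon_i$ and $\varepsilon_i^*$ are bounded by a large constant. Chebyshev's inequality and independence show that the contribution is at least $c\,a_{-i}a_{j-i}$, with $c$ independent of $i$ and $j$. Now sum over $i$ and use $\mathrm{Cov}(\arctan X_0,\arctan X_j)\le\pi^2\alpha(\{0\},\{j\})$.

(ii) Let $V_j$ be a coordinate of $X_j$ that involves infinitely many innovations. Choose $\nu\in\mathbb Z^N$ such that $\nu\cdot l$ is minimized at a single exponent $l$ of $P$. After multiplying $P$ and $Q$ by a monomial, this exponent is $0$. The autoregressive equation then expresses $V_i$, up to a discrete variable, as a fixed finite linear combination of variables $V_{i-l}$ with $\nu\cdot l\ge1$.

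Starting from $V_0$, substitute this expression for every $V_i$ with $\nu\cdot i>-|\nu|n$. The process ends after $O(n)$ rounds. The set $S_n$ of remaining sites lies in a slab of bounded width and in a ball of radius $Cn$. Thus $\#S_n\le Cn^{N-1}$, and $\mathrm{dist}(0,S_n)\ge n$. Lemma 4.5 completes the proof. □
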